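\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\def\RR{{\mathbb R}} \def\CC{{\mathbb C}} \def\ZZ{{\mathbb Z}} \def\QQ{{\mathbb Q}}
\numberwithin{equation}{section}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\slope}{sl}
\DeclareMathOperator{\av}{av}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Question}[Thm]{Question}
\theoremstyle{definition}
\newtheorem{Ex}[Thm]{Example}

\title{L\"uck approximation for entanglement polytopes\\ and\\ cup products in towers of finite covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"uck's approximation theorem says that the normalized rank of a large sparse integer matrix is determined by its local statistics. We prove the corresponding theorem for tensors of every order $d\ge3$. If tensors of bounded degree, with entries in a fixed finite set of algebraic numbers, converge in the sense of Benjamini and Schramm, then their rescaled entanglement polytopes converge. Hence the quantum functionals, the $G$-stable rank and the asymptotic slice rank, divided by the dimension, converge and can be estimated from a bounded number of queries. We also prove that the normalized $G$-stable rank of the cup product converges along a tower of finite covers, and identify the limit as an $\ell^2$-invariant. The proofs rest on a sharp entropy lower bound for the Kempf-Ness function of an integral tensor, which makes the number of steps of a generalized gradient method independent of the dimension.
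\end{abstract}

MSC-classifications: 90C25, 15A69, 14L24, 20F65

\section{Introduction}
The entanglement polytope $\Delta(v)$ of a tensor $v$ records the spectra of the marginals on its GL-orbit~\cite{WDGC}. Hirai~\cite{Hirai} showed that symmetric convex functions on $\Delta(v)$ are minimized by a generalized gradient flow of the Kempf-Ness function, and derived a duality theorem. This covers the quantum functionals~\cite{CVZ}, the $G$-stable rank~\cite{Derksen} and the noncommutative rank. Do\u{g}an, Sakabe, and Walter~\cite{DSW} discretized the flow, with a number of steps polynomial in the input length and the inverse accuracy.

A step of such a method multiplies the tensor by a function of its own marginals. On a sparse tensor this is essentially a local operation. If the number of steps did not depend on the dimension, then $\Delta(v)$ could be read off from bounded neighborhoods in the support of $v$, although it is defined by arbitrary changes of basis. For the rank of a matrix this is L\"uck's approximation theorem~\cite{Luck}, a basic result on $\ell^2$-invariants. Its source is that a nonzero integer determinant has absolute value at least one. This leads to three questions:
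\begin{itemize}
\item[1.] What replaces $|\det A|\ge1$ for tensors?
\item[2.] Is the entanglement polytope of a sparse tensor determined by local statistics?
\item[3.] Does the approximation of $\ell^2$-Betti numbers extend to the multiplication in cohomology?
\end{itemize}

We answer all three. For the first, let $v\in\ZZ^{n_1}\otimes\cdots\otimes\ZZ^{n_d}$ be nonzero and let $p=(p^{(1)},\ldots,p^{(d)})\in\Delta(v)$. We show in Section~\ref{sec:arith} that
\begin{equation}\label{eqn:intro}
\|(g_1,\ldots,g_d)\cdot v\|^2\ \ge\ \max_{i}e^{H(p^{(i)})}\cdot\prod_{i,j}s_j(g_i)^{2p^{(i)}_j}\qquad(g_i\in GL_{n_i}(\CC)),
\end{equation}
where $H$ is the Shannon entropy and $s_1\le s_2\le\cdots$ are the singular values. In particular, the infimum of $\|g\cdot v\|^2$ over $\prod_iSL_{n_i}(\CC)$ is either $0$ or at least $\max_in_i$. The unit tensor attains this value.

The main result, Theorem~\ref{thm:main}, answers the second question: \emph{along a locally convergent sequence of bounded-degree tensors with entries in a fixed finite set of algebraic numbers, the whole rescaled polytope converges in the Hausdorff metric.} The limit is described by local operations and majorization. The tensor parameters above converge with it (Corollary~\ref{cor:parameters}). The slice rank itself does not (Example~\ref{ex:slice}).

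For the third question, consider a tower of finite covers of a finite complex. Theorem~\ref{thm:cup} shows that \emph{the $G$-stable rank of the cup product, divided by the degree of the cover, converges to an $\ell^2$-invariant of the limit cover.} As a consequence, the slice rank of the cup product grows linearly exactly when the cup product in reduced $\ell^2$-cohomology is nonzero.

\paragraph{Earlier work.}
L\"uck's theorem was extended to algebraic coefficients in~\cite{DLMSY} and to complex coefficients by Jaikin-Zapirain~\cite{Jaikin}. Elek~\cite{Elek} used this circle of ideas to estimate Betti numbers by sampling. The commutative counterpart of our theorem is the local approximability of packing and covering programs~\cite{KMW}. We know of no earlier result of this type for entanglement polytopes.

For the infimum over $\prod_iSL_{n_i}(\CC)$, the bound in \cite[Proposition 3.11]{BGOWW} is $(n_1\cdots n_d)^{-2}$. A loss that grows with the dimension does not suffice for our argument. Mai and Speicher~\cite{MS} proved a dimension-free bound for operator scaling, which is a special case of (\ref{eqn:intro}). Yan and Gan~\cite{YG} proved a related product-formula inequality for the approximate slice rank of tensor powers.

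Our proof of (\ref{eqn:intro}) passes to a graded tensor, as in Ramanan and Ramanathan~\cite{RR} and in Chen's work on arithmetic slopes~\cite{Chen}. The grading is chosen as in the minimax formula of Sakabe, Do\u{g}an, and Walter~\cite{SDW}. The lattice form of (\ref{eqn:intro}), Theorem~\ref{thm:arith}, contains Bost's conjecture on tensor products of semistable lattices \cite[Problem 1.4]{BC}. That conjecture has recently been proved; see \cite{CY} and \cite[Appendix A.2]{PKE}. We do not use it, and we claim no priority for that special case or for methods shared with its proofs.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:arith} proves the arithmetic bound. Section~\ref{sec:local} proves the convergence of polytopes, and Section~\ref{sec:cup} treats cup products.

\section{Preliminaries}\label{sec:pre}
Logarithms are natural, $[n]:=\{1,\ldots,n\}$, and $x^\downarrow$ is the nonincreasing rearrangement of a vector $x$. For tuples $p,\xi\in\prod_i\RR^{n_i}$, put $\langle p,\xi\rangle:=\sum_{i,j}p^{(i)}_j\xi^{(i)}_j$. A function on $\prod_i\RR^{n_i}$ is \emph{symmetric} if it is invariant under permutations within each factor.

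\subsection{Entanglement polytopes}
The group $G:=\prod_iGL_{n_i}(\CC)$ acts on $\CC^{n_1}\otimes\cdots\otimes\CC^{n_d}$. For a tensor $v$ and $I\subseteq[d]$, let $\rho_I(v):=AA^\dagger$, where $A$ is the flattening of $v$ with rows indexed by the factors in $I$. For $v\ne0$, put $\mu_i(v):=\rho_i(v)/\|v\|^2$. The set
\[
\Delta(v):=\overline{\{(\spec\mu_1(g\cdot v),\ldots,\spec\mu_d(g\cdot v))\mid g\in G\}},
\]
with eigenvalues in nonincreasing order, is a convex polytope; see~\cite{WDGC}. By continuity it also contains the spectra of $g\cdot v\ne0$ for singular $g$.

A tuple $g$ is a \emph{contraction} if all $\|g_i\|_{\rm op}\le1$. A contraction acting on factors outside $I$ decreases $\rho_I$ in the positive semidefinite order. Hence no contraction increases $\|\rho_I\|_{\rm op}$. For $g\in G$, let $w(g)$ be the tuple whose $i$-th member is the nonincreasing vector of eigenvalues of $-\log g_i^\dagger g_i$.

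A \emph{basis} $B$ means a choice of a basis in each factor. The \emph{support polytope} $\Omega_B(v)$ is the convex hull of the tuples of unit vectors $(e_{j_1},\ldots,e_{j_d})$ for which the coefficient $v_{j_1\cdots j_d}$ in $B$ is nonzero. Put $\ord_{B,\xi}(v):=\min_{q\in\Omega_B(v)}\langle q,\xi\rangle$.

\begin{Lem}[Weak duality]\label{lem:weak}
For each $i$, let $y^{(i)}_1,y^{(i)}_2,\ldots$ be a list of at least $n_i$ vectors in $\CC^{n_i}$, with weights $\xi^{(i)}_1\ge\xi^{(i)}_2\ge\cdots$. Suppose that $v\neq0$ is a linear combination of products $y^{(1)}_{j_1}\otimes\cdots\otimes y^{(d)}_{j_d}$ with $\sum_i\xi^{(i)}_{j_i}\ge s$. Then $\sum_i\sum_{j\le n_i}p^{(i)}_j\xi^{(i)}_j\ge s$ for every $p\in\Delta(v)$.
\end{Lem}
\begin{proof}
Given $g\in G$, choose an orthonormal basis of $\CC^{n_i}$ such that $g_iy^{(i)}_j$ lies in the span of its first $j$ vectors, for all $j\le n_i$. In these bases, $g\cdot v$ is supported on indices of total weight at least $s$. Its normalized squared coefficients form a probability distribution whose marginals are the diagonals of the $\mu_i(g\cdot v)$. These diagonals are majorized by the spectra.
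\end{proof}

We use Hirai's strong duality in the following case.
\begin{Thm}[{\cite[Theorem 4.4 and Lemma 4.5]{Hirai}}]\label{thm:hirai}
For a symmetric norm $S$, the minimum of $S$ on $\Delta(v)$ equals the supremum of $\ord_{B,\xi}(v)$ over all bases $B$ and all $\xi$ in the dual unit ball of $S$.
\end{Thm}

\begin{Lem}[Truncation]\label{lem:trunc}
Let $p\in\Delta(v)$ and $b_i\in(0,\infty]$. If $\delta:=\sum_{i,j}(p^{(i)}_j-b_i)_+<1$, then some $q\in\Delta(v)$ satisfies $q^{(i)}_j\le\min(p^{(i)}_j,b_i)/(1-\delta)$ for all $i,j$.
\end{Lem}
\begin{proof}
By compactness we may assume that $p$ is the tuple of spectra of a unit vector $u\in G\cdot v$. Put $g_i:=\min(1,b_i/\mu_i(u))^{1/2}$. Then $\rho_i(g\cdot u)\preceq g_i\mu_i(u)g_i=\min(\mu_i(u),b_i)$, and $\|g\cdot u\|^2\ge1-\sum_i\trace\mu_i(u)(I-g_i^2)=1-\delta$.
\end{proof}

\subsection{Hermitian lattices}
Let $K\subset\CC$ be a number field with ring of integers ${\cal O}_K$. Let $\av_\sigma$ denote the average over the embeddings $\sigma:K\to\CC$. A \emph{lattice} is a finitely generated projective ${\cal O}_K$-module $E$ with Hermitian norms $\|\cdot\|_\sigma$ on the spaces $E\otimes_\sigma\CC$, invariant under complex conjugation. For any nonzero $e\in\det E$, put
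\[
h(E):=\av_\sigma\log\|e\|_\sigma^2-\frac{2}{[K:\QQ]}\log\#(\det E/{\cal O}_Ke),\qquad\slope(E):=\frac{h(E)}{\rk E}.
\]
Thus $h$ is $-2$ times the normalized Arakelov degree. Over $\ZZ$ it is the logarithm of the Gram determinant. We call $E$ \emph{semistable} if $\slope(E')\ge\slope(E)$ for every nonzero sublattice $E'$. The following facts are standard; see \cite[Section 1]{BC}.
\begin{itemize}
\item[L1:] $h(E)=h(E')+h(E/E')$ for saturated $E'$. The slope is additive under tensor products and changes sign under duality. Every sublattice of the standard lattice ${\cal O}_K^n$ has $h\ge0$.
\item[L2:] If the isometry group of a Euclidean lattice $A$ over $\ZZ$ acts irreducibly on $A\otimes\CC$, then $A\otimes E$ is semistable for every ${\cal O}_K$-lattice $E$ of rank one.
\item[L3:] If $A,A'$ are semistable and $0\ne t\in A\otimes A'$, then $\av_\sigma\log\|t\|_{{\rm op},\sigma}^2\ge\slope(A)+\slope(A')$.
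\end{itemize}
For L3, note that a tensor $t$ of rank $r$ lies in $A_0\otimes A_0'$ for sublattices of rank $r$. Then $\det t$ is a nonzero element of $\det A_0\otimes\det A_0'$ of norm at most $\|t\|^r_{{\rm op},\sigma}$.

\subsection{Local convergence and rescaled spectra}\label{subsec:class}
Fix $d\ge3$, a finite set ${\cal A}\subset\CC$ of nonzero algebraic numbers, and $D_0\ge1$. Let ${\cal T}$ be the class of tensors $v\in(\CC^n)^{\otimes d}$, with $n$ arbitrary, such that:
\begin{itemize}
\item[T1:] All nonzero entries belong to ${\cal A}$, and there are at least $n/D_0$ of them.
\item[T2:] Each slice, obtained by fixing one index, has at most $D_0$ nonzero entries.
\end{itemize}
Multiplying by an integer, we may assume ${\cal A}\subset{\cal O}_K$ for a number field $K\not\subset\RR$. The rows and columns of each flattening have bounded $\ell_1$-norms. So there is $D\ge D_0$ such that all $v\in{\cal T}$ and their conjugates $v^\sigma$ satisfy
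\begin{equation}\label{eqn:D}
\|\rho_I(v)\|_{\rm op}\le D^2\quad(\emptyset\ne I\ne[d]),\qquad\|v\|^2\ge n/D,\qquad\|v^\sigma\|^2\le D^2n.
\end{equation}

The support of $v$ is a hypergraph on $[d]\times[n]$. Label the vertex $(i,j)$ by $i$, and each hyperedge by its entry. A sequence $v_k\in{\cal T}$ \emph{converges locally}, or in the sense of Benjamini and Schramm, if its dimensions tend to infinity and, for every $R$, the isomorphism type of the labelled $R$-ball around a uniformly random vertex converges in distribution. These limit distributions form the \emph{local limit}.

Let ${\cal F}$ be the set of nonincreasing functions $f:(0,1]\to\RR_{\ge0}$ with $\int f\le1$, up to null sets. We give it the metric $\int\min(1,|f-f'|)$ of convergence in measure. It is compact by Helly's selection theorem. We identify a nonincreasing probability vector $p\in\RR^n$ with the function $s\mapsto np_{\lceil sn\rceil}$. In this way $\Delta(v)\subseteq{\cal F}^d$ for every $v\in{\cal T}$.

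The \emph{Lorenz curve} of $f$ is $L_f(s):=1-\int_s^1f$ for $0<s\le1$, extended by $1$ for $s>1$. The Lorenz curves are exactly the concave nondecreasing functions $(0,\infty)\to[0,1]$ with value $1$ at $s=1$. Convergence in ${\cal F}$ is equivalent to their pointwise convergence. For a nonnegative vector $q$ of length at most $n$, put
\[
L_q(s):=\max\Big\{\sum_jq_jz_j\ \Big|\ 0\le z_j\le1,\ \sum_jz_j\le sn\Big\}.
\]
The two definitions agree on probability vectors. For a positive semidefinite matrix $\mu$, put $L_\mu:=L_{\spec\mu}$. This is the maximum of $\trace\mu Z$ over $0\preceq Z\preceq I$ with $\trace Z\le sn$.

\section{An arithmetic bound for the Kempf-Ness function}\label{sec:arith}
\begin{Thm}\label{thm:arith}
Let $E_1,\ldots,E_d$ be lattices of ranks $n_1,\ldots,n_d$. Let $w^{(i)}\in\RR^{n_i}$ be nonincreasing vectors such that every sublattice $E'\subseteq E_i$ of rank $r$ satisfies $h(E')\ge-(w^{(i)}_1+\cdots+w^{(i)}_r)$. Then every nonzero $v\in E_1\otimes\cdots\otimes E_d$ satisfies
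\[
\av_\sigma\log\|v\|_\sigma^2+\langle p,w\rangle\ \ge\ \max_iH(p^{(i)})\qquad(p\in\Delta(v)).
\]
\end{Thm}

\begin{Cor}\label{cor:arith}
Let $K\not\subset\RR$ have degree $2r$, and let $v\ne0$ have entries in ${\cal O}_K$. For $g\in G$ and $p\in\Delta(v)$,
\[
\log\|g\cdot v\|^2+\langle p,w(g)\rangle\ \ge\ r\max_iH(p^{(i)})-(r-1)\log\max_\sigma\|v^\sigma\|^2,
\]
provided $r\geq 1$, as is automatic for such a field.
\end{Cor}
\begin{proof}
Give ${\cal O}_K^{n_i}$ the norm $\|g_iy\|$ at the inclusion $K\subset\CC$, the conjugate norm at the conjugate embedding, and the standard norm at the other embeddings. At each of the first two, this multiplies squared $m$-dimensional volumes by at least $\exp(-\sum_{j\le m}w^{(i)}_j(g))$. By L1, Theorem~\ref{thm:arith} applies with $w=w(g)/r$.
\end{proof}
For $K=\QQ(\sqrt{-1})$ this is (\ref{eqn:intro}). If the infimum of $\|g\cdot v\|$ over $\prod_iSL_{n_i}(\CC)$ is positive, then $\Delta(v)$ contains the tuple of uniform distributions, by the Kempf-Ness theorem. This gives the bound $\max_in_i$ stated in the introduction.

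The usual lower bounds evaluate one integral invariant at $v$, and lose its norm. We evaluate a whole lattice of invariant forms at once, and lose only its slope. Let $\Lambda_{r,m}$ be the lattice of $SL_r$-invariants in $(\ZZ^r)^{\otimes rm}$, with the standard inner product. By Schur-Weyl duality, the symmetric group on the $rm$ positions acts irreducibly on $\Lambda_{r,m}\otimes\CC$.

\begin{Lem}\label{lem:specht}
For fixed $r$, we have $\slope(\Lambda_{r,m})=o(m)$ as $m\to\infty$.
\end{Lem}
This is proved in the appendix. We first treat graded tensors. Let $M_i=\bigoplus_bM_{i,b}$ be orthogonal sums of lattices of ranks $r_{i,b}$. A $K$-basis is \emph{adapted} if it is a union of bases of the summands. A tuple $q$ is \emph{block-constant} if its coordinates belonging to $M_{i,b}$ have a common value $q_{i,b}$.

\begin{Lem}\label{lem:graded}
Let $u\in M_1\otimes\cdots\otimes M_d$. If a block-constant $q$ lies in $\Omega_B(u)$ for every adapted $K$-basis $B$, then
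\[
\av_\sigma\log\|u\|_\sigma^2\ \ge\ H(q^{(1)})+\sum_{i,b}q_{i,b}\,h(M_{i,b}).
\]
\end{Lem}
\begin{proof}
Only finitely many support polytopes occur, so the admissible $q$ form a rational polytope. By continuity we may assume that $Nq$ is integral for a positive integer $N$.

Let $G':=\prod_{i,b}GL(M_{i,b}\otimes K)$, with character $\chi:=\prod_{i,b}\det^{Nq_{i,b}}$. A one-parameter subgroup of $G'$ defined over $K$ is diagonal in some adapted $K$-basis $B$, say with exponents $\xi$. Its smallest exponent on $u^{\otimes N}\otimes\chi^{-1}$ is $N(\ord_{B,\xi}(u)-\langle q,\xi\rangle)\le0$. So it does not send this vector to $0$. By the Hilbert-Mumford criterion over a perfect field \cite[Section 4]{Kempf}, the orbit closure of the vector does not contain $0$. Hence there is a homogeneous polynomial $P$, of some degree $k>0$, with
\[
P(u)\ne0,\qquad P(g\cdot y)=\prod_{i,b}(\det g_{i,b})^{m_{i,b}}P(y)\quad(g\in G'),\qquad m_{i,b}:=kq_{i,b}.
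\]
Taking powers of $P$, we may let $k\to\infty$.

View $P$ as a linear form on $\bigotimes_iM_i^{\otimes k}$. It lies in $J_1\otimes\cdots\otimes J_d$, where $J_i$ is the space of forms on $M_i^{\otimes k}$ that transform by $\prod_b\det^{m_{i,b}}$. The space $J_i$ is a direct sum indexed by the partitions of the $k$ positions into sets of sizes $r_{i,b}m_{i,b}$. Each summand is the tensor product over $b$ of the $SL$-invariants in $(M_{i,b}^*)^{\otimes r_{i,b}m_{i,b}}$. It is therefore spanned by an isometric copy, inside $(M_i^*)^{\otimes k}$, of the lattice
\[
A_i:=\bigotimes_b\Lambda_{r_{i,b},m_{i,b}}\otimes(\det M_{i,b}^*)^{\otimes m_{i,b}}.
\]
Indeed, send $z\otimes(y_1\wedge\cdots\wedge y_r)^{\otimes m}$ to the result of substituting $y_j$ for $e_j$ in $z\in\Lambda_{r,m}$. This does not depend on the basis $y$. Local integral bases show that it is integral, and orthonormal bases show that it is isometric.

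Since $P(u)\ne0$, we can choose the summands so that $u^{\otimes k}$ restricts to a nonzero element $t\in A_1^*\otimes(A_2\otimes\cdots\otimes A_d)^*$. Both factors are semistable by L2. By L3 and Lemma~\ref{lem:specht},
\begin{equation}\label{eqn:lower}
\av_\sigma\log\|t\|_{{\rm op},\sigma}^2\ \ge\ k\sum_{i,b}q_{i,b}h(M_{i,b})-o(k).
\end{equation}

For an upper bound, fix $\sigma$. Define $\rho$ on $M_1^*\otimes_\sigma\CC$ by $\langle y,\rho y\rangle=\|u(y)\|_\sigma^2$, and let $\rho_b$ be its diagonal blocks. For a unit vector $a\in A_1\otimes_\sigma\CC$,
\[
\|t(a)\|^2\le\langle a,\rho^{\otimes k}a\rangle=\prod_b(\det\rho_b)^{m_{1,b}}\le\prod_b\Big(\frac{\trace\rho_b}{r_{1,b}}\Big)^{kr_{1,b}q_{1,b}}\le\Big(\|u\|_\sigma^2\,e^{-H(q^{(1)})}\Big)^k.
\]
The last two steps are the AM-GM inequality and its weighted form, with $\sum_b\trace\rho_b=\|u\|_\sigma^2$ and $\sum_br_{1,b}q_{1,b}=1$. Compare with (\ref{eqn:lower}), divide by $k$, and let $k\to\infty$.
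\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arith}]
It suffices to treat $H(p^{(1)})$. The function $S_0(q):=\langle q^\downarrow,w\rangle-H(q^{(1)})$ is continuous, convex and symmetric on the product of the probability simplices. Given $\epsilon>0$, take a symmetric, differentiable, strictly convex $S$ on $\prod_i\RR^{n_i}$ with $|S-S_0|\le\epsilon$ on that product. A Moreau envelope of $S_0$ plus a small multiple of $\|q\|_2^2$ will do.

Choose a $K$-basis $B$ that maximizes $\min_{\Omega_B(v)}S$. Let $q$ be the minimizer, and order $B$ so that $q=q^\downarrow$. Put $\xi:=\nabla S(q)$ and $s:=\langle q,\xi\rangle$. By symmetry and strict convexity, $\xi^{(i)}$ is nonincreasing and has the same blocks of equal coordinates as $q^{(i)}$. Optimality of $q$ gives $\ord_{B,\xi}(v)=s$. By Lemma~\ref{lem:weak},
\begin{equation}\label{eqn:pq}
S(p)\ge S(q)+\langle p-q,\xi\rangle\ge S(q).
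\end{equation}

Let $E_{i,b}$ be the intersection of $E_i$ with the span of the first $b$ blocks of $B$. Put $M_{i,b}:=E_{i,b}/E_{i,b-1}$, with the quotient norms. The terms of $v$ of $\xi$-weight exactly $s$ define a tensor $u\in\bigotimes_iM_i\otimes K$. It does not depend on the splitting of the filtrations, because a change of splitting only adds terms of larger weight. A splitting over ${\cal O}_K$ shows that $u$ is integral. The orthogonal splitting at $\sigma$ shows that $\|u\|_\sigma\le\|v\|_\sigma$.

Let $B'$ be obtained from $B$ by a $K$-linear change within the blocks. Then $\Omega_{B'}(v)$ lies in the half-space $\langle\cdot,\xi\rangle\ge s$, on which $q$ is the unique minimizer of $S$. The maximality of $B$ forces $q\in\Omega_{B'}(v)$. Hence $q$ lies in the face $\Omega_{B'}(u)$, and Lemma~\ref{lem:graded} applies. With $q_{i,b}:=0$ after the last block, summation by parts gives
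\[
\sum_{i,b}q_{i,b}h(M_{i,b})=\sum_{i,b}(q_{i,b}-q_{i,b+1})h(E_{i,b})\ge-\langle q,w\rangle.
\]
Therefore $\av_\sigma\log\|v\|_\sigma^2\ge-S_0(q)\ge-S_0(p)-2\epsilon$ by (\ref{eqn:pq}).
\end{proof}

\section{Convergence of entanglement polytopes}\label{sec:local}
\subsection{A dimension-free subgradient method}
Consider tensors $u$ with $n_i\le n$ and $\|\rho_i(u)\|_{\rm op}\le D^2$ for all $i$. A \emph{filter} is a pair of an index $i$ and a Lipschitz function $\psi:[0,D^2]\to[1/2,1]$. It acts on $u$ by applying $\psi(\rho_i(u))$ to the $i$-th factor. A \emph{word} $W$ is a finite sequence of filters, and $W(u)$ denotes the result of applying them in turn. Since filters are contractions, they preserve the bounds on the $\rho_i$.

\begin{Lem}\label{lem:word}
Let $v_k\in{\cal T}$ converge locally. For each word $W$, the rescaled spectra of the $\mu_i(W(v_k))$ converge in $L^1$ to a tuple $f^W\in{\cal F}^d$ that depends only on the local limit.
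\end{Lem}
\begin{proof}
For a matrix $X$ acting on one factor, we have
\begin{equation}\label{eqn:lip}
\begin{gathered}
\|X\cdot u\|\le D\|X\|_{\rm F},\qquad\|\rho_i(u)-\rho_i(u')\|_{\rm F}\le2D\|u-u'\|,\\
\|\psi(\rho)-\psi(\rho')\|_{\rm F}\le{\rm Lip}(\psi)\|\rho-\rho'\|_{\rm F}.
\end{gathered}
\end{equation}
So each filter is a Lipschitz map, with a constant independent of $n$. Replacing each $\psi$ by a sufficiently close polynomial therefore changes $n^{-1/2}\rho_i(W(u))$ arbitrarily little in the Frobenius norm, uniformly in $n$ and $u$. For polynomial filters, the $j$-th diagonal entry of a fixed power of $\rho_i(W(v))$ is determined by a ball of fixed radius around $(i,j)$. Thus the eigenvalue distribution of $\rho_i(W(v_k))$ converges for every word. These distributions lie on $[0,D^2]$, and their means are bounded away from $0$ by (\ref{eqn:D}). The claim follows.
\end{proof}

The next proof is a subgradient method in the sense of~\cite{Hirai}, for the objective $\max_{i,s}(L_{\mu_i}(s)-L_{q^{(i)}}(s))$. Its analysis is the potential argument of mirror descent; compare~\cite{DSW}.

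\begin{Prop}\label{prop:filter}
For $\kappa,\epsilon\in(0,1)$ there is a finite set ${\cal W}$ of words of length at most $T:=\lfloor12\epsilon^{-2}\log(D^2/\kappa)\rfloor$, depending only on $d,D,\kappa,\epsilon$, with the following property. Let $u$ be as above, and let $q$ be a tuple of nonincreasing nonnegative vectors such that
\begin{equation}\label{eqn:potential}
\log\|g\cdot u\|^2+\langle q,w(g)\rangle\ge\log(\kappa n)\quad\mbox{for every contraction }g\in G.
\end{equation}
Then some $W\in{\cal W}$ satisfies $L_{\mu_i(W(u))}\le L_{q^{(i)}}+\epsilon$ for all $i$.
\end{Prop}
\begin{proof}
Put $\eta:=\epsilon/6$ and $\gamma:=4^{-T-1}\kappa\epsilon$. Define the ramp $\varphi_a(y):=\min(1,(y-a)_+/\gamma)$. Let ${\cal W}$ consist of the words of length at most $T$ in the filters $(i,1-\eta\varphi_a)$ with $a\in(\epsilon\gamma/4)\ZZ\cap[-\gamma,D^2+\gamma]$.

Suppose that after at most $T$ steps the current tensor $g\cdot u$ violates the conclusion. Write $\rho,\mu$ for its marginals at a violating index $i$. Then $L_\mu(s)>\ell+\epsilon$ for some $s\le n_i/n$, where $\ell:=L_{q^{(i)}}(s)$. In particular $\ell\le1$. Choose $a\in[-\gamma,D^2]$ with $\trace\varphi_a(\rho)=sn$. For $0\preceq Z'\preceq I$ with $\trace Z'=sn$,
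\[
\trace\rho(Z'-\varphi_a(\rho))\le\trace(\rho-a)_+-\trace(\rho-a)\varphi_a(\rho)\le\gamma n.
\]
By (\ref{eqn:potential}) at the identity, $\|g\cdot u\|^2\ge4^{-T}\kappa n$. Hence $\trace\mu\varphi_a(\rho)\ge L_\mu(s)-\epsilon/4$. Round $a$ up to the grid. This lowers $\varphi_a$ by at most $\epsilon/4$, so $Z:=\varphi_a(\rho)$ satisfies
\[
0\preceq Z\preceq I,\qquad\trace Z\le sn,\qquad\trace\mu Z\ge\ell+\epsilon/2.
\]

Apply $I-\eta Z$ to the $i$-th factor. The term $\log\|g\cdot u\|^2$ changes by at most $-2\eta\ell-\eta\epsilon+\eta^2$. By Horn's inequality for singular values of products, $g\mapsto\langle q,w(g)\rangle$ is subadditive. Since $-2\log(1-\eta z)\le(2\eta+2\eta^2)z$ on $[0,1]$, this term increases by at most $(2\eta+2\eta^2)\ell$. Thus the left-hand side of (\ref{eqn:potential}) decreases by at least $\eta\epsilon-3\eta^2=\epsilon^2/12$. It starts at no more than $\log(D^2n)$, so $T+1$ such steps are impossible.
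\end{proof}

\subsection{Points of small entropy}
Corollary~\ref{cor:arith} gives (\ref{eqn:potential}) for points of entropy $\log n-O(1)$. To reach the rest of the polytope, we show that sparsity allows concentrated mass to be spread out. For a nonincreasing probability vector $p$, put
\[
p^{[r]}:=(p_1+\cdots+p_{r+1},p_{r+2},\ldots,p_n,0,\ldots,0).
\]
Then $L_{p^{[r]}}(s)\le L_p(s+r/n)$. We apply this operation to tuples memberwise.

\begin{Lem}\label{lem:spread}
Let $v\in{\cal T}$, $p\in\Delta(v)$, $0<\epsilon<D^{-3}$ and $r:=\lfloor\epsilon n\rfloor$. For each tuple $w$ of nonincreasing vectors in $[0,1]^n$, there is $p'\in\Delta(v)$ with
\[
\|p'\|_\infty\le\frac{2d^2(d+1)D}{\epsilon^2n},\qquad\langle p',w\rangle\le\langle p^{[r]},w\rangle+\epsilon.
\]
\end{Lem}
\begin{proof}
Put $t:=\epsilon^2n/(2d^2D)$ and consider the norm $S(y):=\langle|y|^\downarrow,w\rangle+t\sum_i\|y^{(i)}\|_\infty$. We show that $\min_{\Delta(v)}S\le\langle p^{[r]},w\rangle+\epsilon$. As the right-hand side is at most $d+1$, a minimizer then has both properties.

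By Theorem~\ref{thm:hirai}, it suffices to bound $s:=\ord_{B,\xi}(v)$ for $\xi$ in the dual unit ball. Such a $\xi$ has the form $w'+\zeta$, where $\|\zeta^{(i)}\|_1\le t$ and $\langle y,w'\rangle\le\langle|y|^\downarrow,w\rangle$ for all $y$.

Let $X_i$ be spanned by the vectors of $B$ with $\zeta^{(i)}_j>\epsilon/d$. Then $\dim X_i\le dt/\epsilon$. Choose $A_i\subseteq[n]$ of size $\dim X_i$ such that $X_i$ is complementary to the coordinate subspace on $[n]\setminus A_i$. Let $\pi_i$ be the projection onto that subspace along $X_i$. Give the image under $\pi_i$ of the $j$-th vector of $B$ the weight $w'^{(i)}_j$. Then $\pi\cdot v$ is a combination of products of weight at least $s-\epsilon$.

Now use the standard coordinates. The map $\pi$ fixes every term of $v$ that has no index in the sets $A_i$. At most $d^2Dt/\epsilon$ terms remain, by T2. So $v-\pi\cdot v$ is a sum of $r$ product tensors, some possibly zero. Give their $i$-th factors the weight $w^{(i)}_1$, which is at least every $w'^{(i)}_j$. By (\ref{eqn:D}) we have $\rk\rho_1(v)\ge n/D^3>r$. Hence $\pi\cdot v\ne0$, and so $\sum_iw^{(i)}_1\ge s-\epsilon$.

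Thus $v$ itself is a combination of products of weight at least $s-\epsilon$. Lemma~\ref{lem:weak} gives
\[
s-\epsilon\le\sum_i\Big(w^{(i)}_1\sum_{j\le r}p^{(i)}_j+\sum_{j\le n-r}p^{(i)}_{r+j}(w'^{(i)})^\downarrow_j\Big)\le\langle p^{[r]},w\rangle.\qedhere
\]
\end{proof}

\begin{Prop}\label{prop:sparse}
For $0<\epsilon<D^{-3}$ there is a finite set ${\cal W}$ of words, of length $O(\epsilon^{-2}\log(2/\epsilon))$, such that for all $v\in{\cal T}$ and $p\in\Delta(v)$, some $W\in{\cal W}$ satisfies
\[
L_{\mu_i(W(v))}(s)\le L_{p^{(i)}}(s+\epsilon)+2\epsilon\qquad(i\in[d],\ s>0).
\]
\end{Prop}
\begin{proof}
Let $q$ be obtained from $p^{[r]}$, with $r=\lfloor\epsilon n\rfloor$, by adding $\epsilon$ to the first coordinate of each member. Then $L_{q^{(i)}}(s)\le L_{p^{(i)}}(s+\epsilon)+\epsilon$.

Let $g\in G$ be a contraction. Apply Lemma~\ref{lem:spread} to $w(g)$ divided by its largest entry, or to $0$ if $w(g)=0$. We obtain $p'\in\Delta(v)$ with $\langle p',w(g)\rangle\le\langle q,w(g)\rangle$ and $H(p'^{(1)})\ge\log n-O(\log(2/\epsilon))$. Corollary~\ref{cor:arith} at $p'$, together with (\ref{eqn:D}), gives (\ref{eqn:potential}) with $\log(1/\kappa)=O(\log(2/\epsilon))$. The constants depend only on ${\cal T}$. Now apply Proposition~\ref{prop:filter}.
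\end{proof}

\subsection{The limit of the polytopes}
\begin{Thm}\label{thm:main}
Let $v_k\in{\cal T}$ converge locally. Then $\Delta(v_k)$ converges, in the Hausdorff metric on subsets of ${\cal F}^d$, to
\[
\Delta_\infty:=\overline{\{f\in{\cal F}^d\mid\mbox{for some word $W$, }L_{f_i}\ge L_{f^W_i}\mbox{ for all }i\}}.
\]
This set is compact and convex, and depends only on the local limit.
\end{Thm}
\begin{proof}
Since ${\cal F}^d$ is compact, it suffices to show that all cluster points of the polytopes lie in $\Delta_\infty$, and that every point of $\Delta_\infty$ is a limit. Convexity then passes to the limit.

\emph{Cluster points.} Let $p_k\in\Delta(v_k)$ converge to $f$ along a subsequence. Fix a small $\epsilon$. Since ${\cal W}$ in Proposition~\ref{prop:sparse} is finite, one word $W$ works for infinitely many $k$. Thus
\[
L_{f^W_i}(s)\le\min(1,L_{f_i}(s+\epsilon)+2\epsilon).
\]
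The right-hand sides are the Lorenz curves of a point of $\Delta_\infty$. This point tends to $f$ as $\epsilon\to0$.

\emph{Limits.} Suppose $L_{f_i}\ge L_{f^W_i}$ for all $i$. We move each marginal of $u:=W(v_k)/\|W(v_k)\|$ to its target by a random operator that hardly affects the other marginals. Since $d\ge3$, (\ref{eqn:D}) applies to pairs of factors. It gives
\begin{equation}\label{eqn:pair}
\|\rho_{\{i,l\}}(u)\|_{\rm F}^2\le\|\rho_{\{i,l\}}(u)\|_{\rm op}=O(1/n)\qquad(i\ne l).
\end{equation}

Fix $m$. After appending fewer than $m$ zero coordinates, which does not affect limits, we may assume that $m$ divides $n$. For each $i$, let $a,a'\in\RR^m$ be $m$ times the increments of $L_{f^W_i}$ and $L_{f_i}$ on the grid $\{0,1/m,\ldots,1\}$, with value $0$ at $0$. Then $a'$ majorizes $a$. By the Schur-Horn theorem, there is a positive semidefinite matrix $C$ with unit diagonal such that $(\diag a)^{1/2}C(\diag a)^{1/2}$ has spectrum $a'$.

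Split an ordered eigenbasis of $\mu_i(u)$ into $m$ blocks of size $n/m$. In this basis put
\[
x_i:=(C_{bc}U_bU_c^\dagger)_{b,c\in[m]},\qquad Y_i:=\frac1n\diag a\otimes I_{n/m},
\]
where the $U_b$ are Haar unitaries, independent for all $b$ and $i$. Then $0\preceq x_i\preceq mI$. The rescaled spectrum of $x_i^{1/2}Y_ix_i^{1/2}$ is the step function with values $a'$. Since $x_i$ has unit diagonal and $\mu_i(u)-Y_i$ is diagonal,
\begin{equation}\label{eqn:own}
\|x_i^{1/2}(\mu_i(u)-Y_i)x_i^{1/2}\|_{\rm tr}\le\trace x_i|\mu_i(u)-Y_i|=\|\mu_i(u)-Y_i\|_{\rm tr}.
\end{equation}
By Lemma~\ref{lem:word}, this tends to $0$ if $k\to\infty$ and then $m\to\infty$.

Apply the operators $x_l^{1/2}$ with $l\ne i$ one at a time. The $l$-th one changes $\rho_i$ by the partial trace $\trace_l[R(I\otimes(x_l-I))]$, where $R$ is the current marginal on $\{i,l\}$. The matrix $R$ is independent of $x_l$, and $R\preceq m^d\rho_{\{i,l\}}(u)$. The entries of $x_l-I$ have mean zero and variance at most $m/n$. They are pairwise uncorrelated, as one sees by multiplying the $U_b$ by diagonal phases. By (\ref{eqn:pair}), the expected squared Frobenius norm of the change is $O_m(n^{-2})$. Its expected trace norm is therefore $O_m(n^{-1/2})$.

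So, for a suitable choice of the unitaries, $u':=x^{1/2}\cdot u$ satisfies $\|\rho_i(u')-x_i^{1/2}\mu_i(u)x_i^{1/2}\|_{\rm tr}\to0$ for all $i$. In particular $\|u'\|\to1$. By (\ref{eqn:own}), the spectra of $u'$ give points of $\Delta(v_k)$ close in $L^1$ to the step functions $a'$. These step functions converge in measure to $f_i$ as $m\to\infty$.
\end{proof}

\subsection{Quantum functionals and tensor ranks}
For a probability vector $\theta$, a nonempty $I\subseteq[d]$ and $\alpha\in\RR_{>0}^I$, consider
\begin{equation}\label{eqn:param}
\max_{p\in\Delta(v)}e^{\sum_i\theta_iH(p^{(i)})},\qquad\max_{p\in\Delta(v)}\min_{i\in[d]}e^{H(p^{(i)})},\qquad\max_{p\in\Delta(v)}\min_{i\in I}\frac{\alpha_i}{\|p^{(i)}\|_\infty}.
\end{equation}
The first is the quantum functional $F_\theta$, and the second is the asymptotic slice rank~\cite{CVZ}. The third is the $G$-stable rank for $I=[d]$, and the noncommutative rank for $d=3$, $I=\{1,2\}$ and $\alpha=(1,1)$~\cite{Derksen}.

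\begin{Cor}\label{cor:parameters}
Each parameter in (\ref{eqn:param}), divided by $n$, converges along every locally convergent sequence in ${\cal T}$. The limit depends only on the local limit.
\end{Cor}
\begin{proof}
Take $I$ to be the support of $\theta$ in the first case and $[d]$ in the second. Divided by $n$, the objective is a function $\Theta$ of the rescaled spectra: replace $H(p^{(i)})$ by $-\int f_i\log f_i$, and $\|p^{(i)}\|_\infty$ by $\|f_i\|_\infty$. Put $\Theta(f):=0$ if $\int f_i<1$ for some $i\in I$. We show that the limit is $\sup_{\Delta_\infty}\Theta$.

The rescaled spectra of $v_k$ itself are at most $D^3$, so the maxima are bounded away from $0$. For $i\in I$, the maximizers thus have bounded $\int f_i\log f_i$ and are uniformly integrable. Their cluster points lie in $\Delta_\infty$ and have $\int f_i=1$. Lower semicontinuity of $\int f_i\log f_i$ and of $\|f_i\|_\infty$ gives the upper bound.

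Conversely, let $f\in\Delta_\infty$ with $\Theta(f)>0$, and take points of $\Delta(v_k)$ converging to $f$. For $i\in I$ the convergence is in $L^1$, by Scheff\'e's lemma. Apply Lemma~\ref{lem:trunc} with thresholds $b_i/n$ for $i\in I$ and $\infty$ otherwise. Its parameter $\delta$ tends to $\delta_\infty:=\sum_{i\in I}\int(f_i-b_i)_+$. For the third parameter, the choice $b_i=\|f_i\|_\infty$ finishes the proof.

For the other two, take $b_i=b$ large. The truncated functions with $i\in I$ are uniformly bounded. Along any subsequence on which they converge, their entropies converge to those of the limit $f^b_i$, and $f_i^b\le f_i/(1-\delta_\infty)$ has integral $1$. As $b\to\infty$ we have $f^b_i\to f_i$ in $L^1$, and the entropies converge by domination.
\end{proof}

For a matrix with columns $a_j$, the tensor $\sum_ja_j\otimes e_j\otimes e_j$ has $F_{(1,0,0)}$ equal to the rank of the matrix. So the approximation theorem for ranks is the case of a vertex $\theta$.

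The results also have a finite form. For every $\epsilon$ there are $R,\delta,n_0$ with the following property. If two tensors in ${\cal T}$ have dimensions at least $n_0$ and their distributions of $R$-balls are $\delta$-close, then their polytopes are $\epsilon$-close, and so are their values of a given normalized parameter. Otherwise, pass to a locally convergent subsequence of counterexamples and interleave the pairs. Hence \emph{each parameter in (\ref{eqn:param}) can be estimated within $\epsilon n$, with probability $1-\epsilon$, by inspecting the $R$-balls around a number of random vertices that does not depend on $n$.}

\begin{Ex}[Slice rank is not local]\label{ex:slice}
Take a regular graph of even degree with an Eulerian orientation. For each arc $e=(x,y)$, create three entries $1$ at $(x,e',*)$, $(*,e',e'')$ and $(y,*,e'')$, where each $*$ is a new index. Give generic weights to the other indices, and choose those of the new indices so that each entry has total weight zero. The support is then an antichain. By~\cite{ST}, the slice rank is the vertex cover number of the support. This equals the vertex cover number of the graph plus its number of edges.

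For a large fixed degree, there are graphs of arbitrarily large girth whose independence ratio is bounded away from $1/2$~\cite{Bollobas}. They and their bipartite double covers give the same local limit, but different normalized slice ranks.
\end{Ex}

Our proof uses the product formula, and it does not cover transcendental entries.
\begin{Question}
Does Theorem~\ref{thm:main} hold for every finite set ${\cal A}\subset\CC\setminus\{0\}$, as the theorem of~\cite{Jaikin} suggests?
\end{Question}

\section{Cup products in towers of finite covers}\label{sec:cup}
Let $X$ be a finite connected simplicial complex with ordered vertices. Let $X_\infty\to X$ be a regular cover with deck group $\Gamma$. Let $\Gamma_1\supseteq\Gamma_2\supseteq\cdots$ be normal subgroups of finite indices $N_k$ with trivial intersection, and put $X_k:=X_\infty/\Gamma_k$. Fix degrees $m_1,\ldots,m_{d-1}$ with sum $m_d$. Consider the $d$-tensor
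\[
c_k(\alpha_1,\ldots,\alpha_{d-1},z):=\langle\alpha_1\cup\cdots\cup\alpha_{d-1},z\rangle\qquad(\alpha_i\in H^{m_i}(X_k;\CC),\ z\in H_{m_d}(X_k;\CC)).
\]
Write $\rk^G$ for the $G$-stable rank with all weights $1$, and put $\rk^G(0):=0$.

For $k\le\infty$, let $v_k$ be the Alexander-Whitney tensor on the simplices of $X_k$. It has an entry $1$ for each $m_d$-simplex together with its consecutive faces of dimensions $m_1,\ldots,m_{d-1}$. Let $\Pi_k$ be the tuple of orthogonal projections onto the harmonic $\ell^2$-chains, and put $u_k:=\Pi_k\cdot v_k$. For finite $k$, this tensor represents $c_k$. In general it is neither sparse nor integral in the simplicial basis. Choose $D$ bounding the number of entries in a slice of $v_k$, and in a row or column of a boundary matrix. Then $\|\rho_i(u_k)\|_{\rm op}\le D^2$.

Let $\tau$ denote $\trace/N_k$ for finite $k$. For $k=\infty$, let it denote the von Neumann trace of a bounded $\Gamma$-equivariant operator, that is, the sum of its diagonal entries over one simplex in each orbit. For an invariant tensor $u$ with bounded flattenings, $\tau(\rho_i(u))$ is the sum of $|u|^2$ over orbits of index tuples, and so is independent of $i$. In both settings, put $\hat\mu_i(u):=\rho_i(u)/\tau(\rho_i(u))$ and
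\[
\rk_\tau(u):=\sup_g\min_i\|\hat\mu_i(g\cdot u)\|_{\rm op}^{-1},\qquad\rk_\tau(0):=0.
\]
Here $g$ ranges over tuples of bounded operators, equivariant if $k=\infty$, with $g\cdot u\ne0$. For finite $k$ we have $\rk_\tau(u_k)=\rk^G(c_k)/N_k$.

\begin{Thm}\label{thm:cup}
For every such tower,
\[
\lim_{k\to\infty}\frac{\rk^G(c_k)}{N_k}=\rk_\tau(u_\infty).
\]
In particular, the limit is independent of the subgroups $\Gamma_k$. If some $\ell^2$-harmonic cochains of degrees $m_1,\ldots,m_{d-1}$ on $X_\infty$ have a nonzero product in reduced $\ell^2$-cohomology, then the slice rank of $c_k$ is $\Theta(N_k)$. Otherwise it is $o(N_k)$.
\end{Thm}
\begin{proof}
For $\beta>0$, put $\delta_\beta(u):=\sum_i\tau((\hat\mu_i(u)-1/\beta)_+)$. The proof of Lemma~\ref{lem:trunc} works for both traces. It gives
\begin{equation}\label{eqn:excess}
\rk_\tau(u)\ge\beta(1-\delta_\beta(g\cdot u))\qquad(g\cdot u\ne0).
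\end{equation}

Let $a$ be a tuple of matrices over the group ring $\CC\Gamma$, scaled so that it acts as a contraction on every $X_k$. We claim that for every word $W$ and continuous $\varphi$,
\begin{equation}\label{eqn:spectral}
\tau\big(\varphi(\rho_i(W(a\cdot u_k)))\big)\ \longrightarrow\ \tau\big(\varphi(\rho_i(W(a\cdot u_\infty)))\big).
\end{equation}
In each degree, let $P_k$ be the identity minus a small fixed multiple of the Laplacian, so that $0\preceq P_k\preceq I$. Replace the harmonic projection by $P_k^j$, and replace $\varphi$ and the filters by polynomials. The two sides are then equal for large $k$, since balls of any fixed radius lift to $X_\infty$. L\"uck's theorem~\cite{Luck} states that $\tau(\Pi_k)\to\tau(\Pi_\infty)$ in each degree. Therefore
\[
\lim_{k\to\infty}\tau((P_k^j-\Pi_k)^2)=\tau(P_\infty^{2j})-\tau(\Pi_\infty),
\]
which tends to $0$ as $j\to\infty$. The estimates (\ref{eqn:lip}) hold for the Hilbert-Schmidt norms defined by either trace, and they control the errors of these replacements. This proves (\ref{eqn:spectral}).

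\emph{Lower bound.} Let $0<\beta<\rk_\tau(u_\infty)$, and choose $g$ with $\delta_\beta(g\cdot u_\infty)=0$. By Kaplansky's density theorem, $g$ is a limit in the Hilbert-Schmidt norm of $\tau$ of tuples $a$ over $\CC\Gamma$ with bounded operator norms. So we can make $a\cdot u_\infty$ nonzero and $\delta_\beta(a\cdot u_\infty)$ arbitrarily small. Rescaling $a$ does not change $\delta_\beta$. Then (\ref{eqn:spectral}) and (\ref{eqn:excess}) give $\liminf_k\rk_\tau(u_k)\ge\beta$.

\emph{Upper bound.} Let $n$ be the number of simplices of $X_k$, a fixed multiple of $N_k$. Regard $u_k$ as a tensor on the harmonic spaces. Let $E_i$ be the harmonic projection of the integral $m_i$-cycles for $i<d$, and of the integral $m_d$-cocycles for $i=d$. The pairing of integral homology and cohomology is perfect modulo torsion, and $c_k$ is integral on integral classes. Hence $u_k\in E_1\otimes\cdots\otimes E_d$.

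Each $E_i$ is isometric to a quotient $Z/Z_0$. Here $Z$ is a sublattice of a standard lattice, and $Z_0$ is the saturation of the boundaries or coboundaries. Hadamard's inequality gives $h(Z_0)\le n\log D$. By L1, every sublattice of $E_i$ has $h\ge-n\log D$. The same holds after extending scalars to $\ZZ[\sqrt{-1}]$. Change the norms by $g$ as in Corollary~\ref{cor:arith}. Theorem~\ref{thm:arith} then applies with $w(g)$ increased by $n\log D$ in the first coordinate of each member. It gives
\begin{equation}\label{eqn:cupbound}
\log\|g\cdot u_k\|^2+\langle p,w(g)\rangle\ge-\log\|p\|_\infty-dn\|p\|_\infty\log D\qquad(p\in\Delta(u_k)).
\end{equation}

Suppose that $\rk_\tau(u_k)\ge\beta>0$ for infinitely many $k$. For these $k$, choose $p\in\Delta(u_k)$ with $\|p\|_\infty\le1/(\beta N_k)$. Then (\ref{eqn:cupbound}) implies (\ref{eqn:potential}) with $q=p$ and with $\kappa$ independent of $k$. By Proposition~\ref{prop:filter}, one word $W$ satisfies $L_{\mu_i(W(u_k))}\le L_{p^{(i)}}+\epsilon$ for all $i$ and infinitely many $k$. The sum of the $j$ largest eigenvalues of $\mu_i(W(u_k))$ is then at most $j/(\beta N_k)+\epsilon$, so $\delta_\beta(W(u_k))\le d\epsilon$. Moreover $\|W(u_k)\|^2\ge4^{-T}\kappa n$.

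By (\ref{eqn:spectral}), we get $W(u_\infty)\ne0$ and $\delta_\beta(W(u_\infty))\le d\epsilon$. So $\rk_\tau(u_\infty)\ge\beta(1-d\epsilon)$ by (\ref{eqn:excess}). Letting $\epsilon\to0$ proves the limit formula.

Finally, $\rk_\tau(u_\infty)>0$ exactly when $u_\infty\ne0$, because the marginals of $u_\infty$ are bounded. This says that some product of harmonic cochains pairs nontrivially with a harmonic chain. The slice rank lies between $\rk^G$ and $(d/2)\rk^G$~\cite{Derksen}, which gives the last assertion.
\end{proof}

Thus, when the $\ell^2$-cup product vanishes, the cohomology and homology groups of $X_k$ have subspaces of codimension $o(N_k)$ on which $c_k$ vanishes identically.

\appendix
\section{Proof of Lemma~\ref{lem:specht}}
The slope is nonnegative by L1, so only an upper bound is needed. Put $k:=rm$. The weight space of weight $(m,\ldots,m)$ in $(\ZZ^r)^{\otimes k}$ is a permutation module, with the tabloids as an orthonormal basis. The standard polytabloids of shape $(m^r)$ form a basis of a sublattice of finite index in $\Lambda_{r,m}$. It suffices to bound their Gram determinant.

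For a partition $\lambda$, let $f_\lambda$ be the number of standard tableaux and $D_\lambda$ the Gram determinant of the standard polytabloids. The branching formula of James and Murphy~\cite{JM} reads
\[
D_\lambda=\prod_{\nu=\lambda-e_j}D_\nu\left(\prod_{i<j}\frac{\nu_i-\nu_j+j-i}{\nu_i-\nu_j+j-i-1}\right)^{f_\nu},
\]
where $\nu$ ranges over the partitions obtained by removing one box from $\lambda$. Here $\nu_i-\nu_j\ge1$ for $i<j$, so the logarithm of each fraction is at most $2/(1+\nu_i-\nu_j)$.

Encode a standard tableau by the word in $[r]^k$ that lists the rows of $1,\ldots,k$. For any word, let $\nu_i(t)$ count the letter $i$ among its first $t$ letters. Put
\[
Y_{ij}:=\sum_{t=0}^{k-1}\frac1{1+|\nu_i(t)-\nu_j(t)|}\ \le\ k.
\]
Iterating the branching formula shows that $\slope(\Lambda_{r,m})$ is at most the mean of $2\sum_{i<j}Y_{ij}$ over the standard tableaux of shape $(m^r)$.

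For a uniformly random word, $\nu_i(t)-\nu_j(t)$ is a nondegenerate random walk. Its largest point probability tends to $0$ as $t\to\infty$. So for each $\delta>0$ there is $l$ such that any block of $l$ consecutive terms of $Y_{ij}$ has conditional expectation at most $\delta l$, given the past. The Azuma-Hoeffding inequality, applied to these blocks, shows that $Y_{ij}>3\delta k$ has probability $e^{-\Omega(k)}$.

By the hook length formula, the standard tableaux of shape $(m^r)$ form a fraction $k^{-O(1)}$ of all words. Hence the mean of $Y_{ij}$ over these tableaux is at most $3\delta k+o(k)$. As $\delta$ is arbitrary, the lemma follows. \qed

\end{document}
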